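# Local Identifiability of Time-Varying Parameters: a Short Proof of Martinelli's Symmetry Criterion under its Exact Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying parameter of an ODE model is identifiable when the known inputs and the outputs determine its value. Martinelli characterized this property by two explicit families of symmetries, relying on his general solution of the unknown input observability problem. This paper proves the characterization directly from the constant rank theorem, one commutator identity and Taylor's formula. The result is local. It holds at generic points of any smooth input-affine model, with any number of known and unknown inputs, once the model has been extended to its highest unknown input degree of reconstructability.

One correction is needed: the extensions that define this degree must be allowed to recombine the unknown inputs. With the original, narrower definition, the statement holds for a model exactly when the two highest degrees agree. A five-state example shows that they can differ. A finite local procedure that produces the required extension is also given.

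## Highlights

1. Self-contained proof of the local symmetry criterion, independent of any observability algorithm.
2. Determination of the exact hypothesis of the criterion, with a counterexample to the literal one.
3. Explicit bound on the number of Lie derivatives needed at generic points.

# 1 Introduction

Many ODE models contain coefficients that vary in time and are not measured, such as the infection rate of a virus under treatment. They act on the dynamics as unknown inputs. Throughout, *observability* refers to arbitrary functions of the model variables, and *identifiability* is the observability of a parameter.

Without unknown inputs, the local question is settled by the rank condition of Hermann and Krener [5]. With unknown inputs, one can apply that condition to a state enlarged by their derivatives (see [6]). This state grows at every step, so the usual stopping argument is lost.

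Martinelli [1] gave a criterion that avoids this problem. His Theorems 4.2 and 4.3 provide two families of symmetries of the unknown input vector. His Algorithm 5 declares a parameter identifiable exactly when none of them moves it. The same criterion appears in [2]. The available derivation has two drawbacks:

- The proofs in the appendices of [1] are brief because they take a dimension formula for the observable functions as known. That formula is the real difficulty.
- The supporting theory [3] is long. It uses a new bracket operation, auxiliary distributions and codistributions with their own convergence theorems, and separate treatments of canonic and non-canonic systems.

The recent paper [4] describes a lighter algorithm and a normal form. It treats analytic models whose known inputs are fixed in advance, and it refers elsewhere for the correctness of the algorithm. Fixed known inputs correspond to the case $m_u=0$ below.

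The proof given here rests on the observation that the criterion can be established without computing the observable functions. It suffices to know that they are closed under time differentiation and are generated by polynomials in the derivatives of the unknown inputs. In particular, the known inputs need no separate treatment.

The contributions are the following three:

1. A proof of the criterion, locally and at generic points, for smooth input-affine models extended to the highest degree of Definition 2.3 (Theorem 4.1). **The whole proof is in Appendices A and B.**
2. A comparison with the hypothesis as worded in [1]. Read literally, Theorem 4.3 of [1] is false in general (Section 4.3). Theorem 4.1 proves it for every model for which it is true (Theorem 4.2).
3. A finite local procedure that supplies the data of the criterion (Algorithm 1). It takes the place of Algorithm 1 of [1], whose pseudo-code is neither used nor verified here.

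Several ingredients come from earlier work. Taking derivatives of observable functions as new inputs is the idea of the inversion algorithms of Hirschorn and Singh [7, 8], and it is central to [1, 3, 4]. For known inputs, the observability of the coefficients of the output derivatives is due to Wang and Sontag [9]. The closest argument to Steps 2 and 3 of Appendix A is that of Demin, Pogudin and Rackauckas for rational models with known inputs [10, Proposition 4.7 and Lemma 4.9]. They too vary an input derivative of higher order than all the generators. The commutator identity is standard in the geometry of infinite prolongations (see [11]). The stopping rule is in the spirit of [12] and [3], and Lemma C.1 is the usual count for the differential output rank [13]. The distinction between prolonging inputs with and without recombining them is familiar in flatness theory [14].

Chapter 2 gives the definitions and a case study. Chapter 3 describes the observable functions, and Chapter 4 states the criterion. Chapter 5 applies it to an HIV model, and Chapter 6 concludes. The theorems are proved in the appendices.

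# 2 Basic definitions and operations

## 2.1 System characterization

The model $\Sigma$ is that of [1]:

$$
\dot x=g^0(x,t)+\sum_{k=1}^{m_u}f^k(x,t)\,u_k+\sum_{j=1}^{m_w}g^j(x,t)\,w_j,\qquad y=[h_1(x,t),\dots,h_p(x,t)].\tag{2.1}
$$

Here $x\in\mathbb R^n$, the inputs $u_k$ are known, the inputs $w_j$ are unknown, and all the data are smooth. Constant parameters are components of $x$. A model that is not affine in its inputs takes this form once the inputs are included in the state.

Let $J$ be the space with coordinates $t$, $x$ and $w_j^{(k)}$ ($k\ge0$), with the product topology. A smooth function on $J$ depends locally on finitely many coordinates. Vector fields act on functions as derivations, and we set

$$
D=\frac{\partial}{\partial t}+g^0+\sum_j w_j\,g^j+\sum_{j,k}w_j^{(k+1)}\frac{\partial}{\partial w_j^{(k)}}.\tag{2.2}
$$

Let $\mathcal H_s$ consist of the functions obtained from $h_1,\dots,h_p$ by at most $s$ applications of the operators $D,f^1,\dots,f^{m_u}$. Let $\mathcal H=\bigcup_s\mathcal H_s$. These are the Lie derivatives of the outputs for the fully enlarged state.

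As in [1], we work locally and away from points where ranks jump. *Generic* means on an open dense set. "A function of" some quantities means, near the point considered, a smooth function of finitely many of them. We use the constant rank theorem in the following form.

**(R)** Let $\mathcal F$ be a family of functions of $x$ and of further coordinates $\pi$. The rank of $\{\partial_x\phi:\phi\in\mathcal F\}$ is bounded and lower semicontinuous, hence generically locally constant. Where it is locally constant, choose a basis $\partial_x\phi_1,\dots,\partial_x\phi_r$. Then every member of $\mathcal F$ is a function of $\phi_1,\dots,\phi_r$ and $\pi$.

Indeed, once $r$ suitable components of $x$ are replaced by the $\phi_i$ as coordinates, the derivatives along the remaining components vanish.

## 2.2 Problem statement

**Definition 2.1.** A function is *observable* at $z\in J$ if, near $z$, it is a function of $t$ and $\mathcal H$. The parameter $w_j$ is *identifiable* if it is observable. The *observability codistribution* $\mathcal O$ is spanned at $z$ by the gradients $\partial_x\lambda$ of the observable functions $\lambda(t,x)$.

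**Definition 2.2.** A vector $(\xi,\chi)\in\mathbb R^n\times\mathbb R^{m_w}$ is a *symmetry* at $z$ if
$$\partial_x\varphi\cdot\xi+\partial_w\varphi\cdot\chi=0$$
at $z$ for every observable function $\varphi(t,x,w)$.

This is the notion used in Appendix A of [1]. It says that $(x+\epsilon\xi,\,w+\epsilon\chi)$ is indistinguishable from $(x,w)$ to first order. The problem is to find all the symmetries and to decide which $w_j$ are identifiable.

## 2.3 Unknown input degree of reconstructability

An *extension* of $\Sigma$ is obtained by finitely many operations of two kinds:

- **Adjoining:** $w_j$ joins the state, and $\dot w_j$ takes its place as an unknown input.
- **Recombining:** $w$ is replaced by $A(x,t)+B(x,t)w$, with $B$ invertible.

An extension is *plain* if it only adjoins and reorders inputs. The extensions defined in [1] are the plain ones.

Both operations are only changes of coordinates on $J$. For the second, $D^k(A+Bw)$ equals $Bw^{(k)}$ plus a polynomial in lower derivatives. The change is therefore triangular, with an inverse of the same type. The operators $D$ and $f^k$, and hence the observable functions, remain those of $\Sigma$.

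We reuse the letters $x,n,w,g^j$ for the extension at hand. Two properties hold in $\Sigma$ and are preserved by both operations:

- $D$ has the form (2.2).
- Every member of $\mathcal H$ is a polynomial in the $w_j^{(k)}$, with coefficients smooth in $(t,x)$.

**Definition 2.3.** The *reconstructability matrix* of functions $\lambda_i(t,x)$ is
$$[\,g^j\lambda_i\,]=[\,\partial(D\lambda_i)/\partial w_j\,].$$
The *highest degree* $m^*$ on an open set $U\subseteq J$ is the largest rank of this matrix, over all extensions, all points of $U$, and all $\lambda_i$ observable at the point. The same maximum over plain extensions is denoted by $m^{\rm pl}$.

Thus $m^{\rm pl}\le m^*\le m_w$.

## 2.4 Adapted coordinates

An extension $\mathcal E$, together with observable functions $\tilde h_1,\dots,\tilde h_m$ of $(t,x)$, is *adapted* on $U$ if

$$
\mu_i^j:=g^j\tilde h_i\quad(i,j\le m)\ \text{ is invertible},\qquad g^l\tilde h_i=0\quad(l>m).\tag{2.3}
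$$

Any $m$ observable functions whose reconstructability matrix has rank $m$ can locally be made adapted. It suffices to reorder the inputs and then adjoin $w_{m+1},\dots,w_{m_w}$.

Let $\nu$ be the inverse of $\mu$, so that $\sum_i\nu_k^i\mu_i^j=\delta_k^j$. Set $\mu_i^0=\partial_t\tilde h_i+g^0\tilde h_i$ and

$$
v_i:=D\tilde h_i=\mu_i^0+\sum_{j=1}^m\mu_i^jw_j,\qquad i=1,\dots,m.\tag{2.4}
$$

Replacing $w_1,\dots,w_m$ by $v_1,\dots,v_m$ is a recombination. It gives the *adapted coordinates* $(t,x,\mathbf v,\mathbf w_>)$. Here $\mathbf v$ lists all the $v_i^{(k)}=D^kv_i$, and $\mathbf w_>$ lists all the $w_l^{(k)}$ with $l>m$. Every component of $\mathbf v$ is observable.

## 2.5 Definition of the case study

The case study has three unknown inputs and an unknown constant $q$:

$$
\dot x_1=w_1,\quad \dot x_2=w_2+w_3,\quad \dot x_3=w_1+q(w_2+w_3)+x_4,\quad \dot x_4=w_3,\quad \dot q=0,\tag{2.5}
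$$

with $y=[x_1,x_2,x_3]$. Put $\zeta=y_3-y_1$. Then

$$x_4=\dot\zeta-q\dot y_2,\qquad w_1=\dot y_1,\qquad w_3=\dot x_4,\qquad w_2=\dot y_2-w_3.$$

Hence $t$, $q$ and the derivatives of all orders $k\ge0$ of $y_1,y_2,\zeta$ are coordinates on $J$. In these coordinates, the observable functions are those that do not depend on $q$.

# 3 Observability analysis

## 3.1 The observable functions

**Theorem 3.1.** *Let $\mathcal E$ be adapted on $U$, with $m=m^*$. Near a generic point of $U$ there are functions $\theta_1,\dots,\theta_r$ of $(t,x)$, with independent $x$-gradients, such that the observable functions are exactly the functions of $t$, $\theta$ and $\mathbf v$.*

*Proof.* See Appendix A.

## 3.2 The systematic procedure

This section is needed only to compute $\mathcal E$ and $\mathcal O$. The proof of the criterion does not use it.

**Theorem 3.2.** *Let $\mathcal E$ be adapted on $U$, with state dimension $n$ and with $\tilde h_1,\dots,\tilde h_m\in\mathcal H_\ell$. Set $K=\ell+3n+1$. Suppose that, in adapted coordinates, no member of $\mathcal H_K$ depends on $\mathbf w_>$. Then $m=m^*$, and near a generic point every observable function is a function of $t$, $\mathcal H_K$ and $\mathbf v$.*

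*Proof.* See Appendix C.

**Algorithm 1.** Start with $\mathcal E=\Sigma$, $m=\ell=0$ and any nonempty open set $U$.

1. Write $\mathcal H_K$ in adapted coordinates, with $K=\ell+3n+1$.
2. If some $\phi\in\mathcal H_K$ depends on $\mathbf w_>$, take the extension and the $m+1$ functions built in Step 1 of Appendix A. These functions belong to $\mathcal H$. Make them adapted on a nonempty open subset of $U$, update $U,m,n,\ell$, and return to line 1.
3. Otherwise, return $\mathcal E$, $\tilde h$ and $\mathcal O=\operatorname{span}\{\partial_x\phi:\phi\in\mathcal H_K\}$.

Each execution of line 2 increases $m$, so there are at most $m_w$ of them. By Theorems 3.1 and 3.2, the output is correct at generic points of the final $U$. Since the initial $U$ is arbitrary, the procedure covers an open dense subset of $J$.

# 4 Identifiability analysis

## 4.1 The symmetries of the unknown input vector

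Let $\mathcal E$ be adapted. For $i=1,\dots,m_w-m$, let ${}^c\chi^i$ be the $(m+i)$-th unit vector of $\mathbb R^{m_w}$. For $\xi\in\mathbb R^n$, set $\xi_i^\alpha=\partial_x\mu_i^\alpha\cdot\xi$ and define ${}^u\chi$ by

$$
{}^u\chi_k=-\sum_{i=1}^m\nu_k^i\Big(\xi_i^0+\sum_{j=1}^m\xi_i^jw_j\Big)\quad(k\le m),\qquad {}^u\chi_k=0\quad(k>m).\tag{4.1}
$$

These are the vectors of Theorems 4.2 and 4.3 of [1].

**Theorem 4.1 (Martinelli's criterion).** *Let $\mathcal E$ be adapted on $U$, with $m=m^*$. At generic points of $U$:*

1. *Every $(0,{}^c\chi^i)$ is a symmetry, and so is $(\xi,{}^u\chi)$ for every $\xi\in\mathcal O^\perp$.*
2. *These vectors span all the symmetries.*
3. *A function of $(t,x,w)$ is observable if and only if all these vectors annihilate it near the point. In particular, $w_j$ is identifiable if and only if the $j$-th components of all the ${}^c\chi^i$ and all the ${}^u\chi$ vanish near the point.*

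*Proof.* See Appendix B.

**Remark 4.1.** The states and parameters of $\Sigma$ are functions of the variables $(t,x,w)$ of $\mathcal E$. Part 3 therefore decides their observability too.

**Remark 4.2.** If the state of $\mathcal E$ is observable, then $\mathcal O^\perp=0$. Under the hypothesis of the theorem, all the unknown inputs of $\mathcal E$ are then identifiable exactly when $m=m_w$.

**Remark 4.3.** These symmetries survive at all orders of differentiation. Prolong one of them by keeping $\mathbf v$ fixed. By Theorem 3.1, it then annihilates every member of $\mathcal H$.

## 4.2 Comparison with the original statement

Theorems 4.2 and 4.3 of [1] are worded for a plain extension with $m=m^{\rm pl}$. In the canonic case $m=m_w$, the equality $m=m^*$ is automatic. This covers all the applications in [1]. The next theorem settles the general case.

**Theorem 4.2.** *Let $\mathcal E$ be a plain extension, adapted on $U$, with $m=m^{\rm pl}$.*

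1. *Every $(0,{}^c\chi^i)$ is a symmetry.*
2. *The following statement holds if and only if $m^{\rm pl}=m^*$: in every plain extension adapted on $U$ with $m=m^{\rm pl}$, at generic points, $(\xi,{}^u\chi)$ is a symmetry for all $\xi\in\mathcal O^\perp$.*

*Proof.* See Appendix D.

Part 1 is Theorem 4.2 of [1]. The statement in part 2 is Theorem 4.3 of [1]. The hypothesis $m=m^*$ thus excludes only models for which the original statement fails.

## 4.3 Illustration by the case study

### Plain extensions

Let $\varphi$ be an observable function of (2.5) that depends on a derivative of $y_2$ or $\zeta$ of positive order. Let $e$ be the highest such order. We have
$$y_2^{(e)}=w_2^{(e-1)}+w_3^{(e-1)},\qquad \zeta^{(e)}=qy_2^{(e)}+x_4^{(e-1)}.$$
It follows that

$$
\frac{\partial\varphi}{\partial w_2^{(e-1)}}=\frac{\partial\varphi}{\partial w_3^{(e-1)}}=\frac{\partial\varphi}{\partial y_2^{(e)}}+q\,\frac{\partial\varphi}{\partial \zeta^{(e)}}\not\equiv0,
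$$

because the two derivatives on the right are independent of $q$ and are not both zero. So an observable function either involves neither $w_2$ nor $w_3$, or involves both to the same order, with equal partial derivatives at that order.

Apply this to $\varphi=D\lambda$ in a plain extension whose last two inputs are $w_2^{(k_2)}$ and $w_3^{(k_3)}$. If $k_2=k_3$, the last two columns of the reconstructability matrix coincide. Otherwise one of them vanishes. Hence $m^{\rm pl}\le2$.

Now adjoin $w_3$ and take $\tilde h_1=x_3$, $\tilde h_2=x_2$. This extension is adapted, so $m=m^{\rm pl}=2$. An observable function of its state involves neither $w_1$ nor $w_2$, so it depends only on $t,x_1,x_2,x_3$. Therefore $\xi=\partial/\partial x_4$ lies in $\mathcal O^\perp$, and (4.1) gives
$${}^u\chi=[-1,\,0,\,0]^T.$$
With the literal hypothesis, the criterion would declare $w_1$ unidentifiable. Yet $w_1=\dot y_1$.

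### An extension of highest degree

Replace $w_2$ by $\sigma=w_2+w_3$ and adjoin $\sigma$. The unknown inputs become $(w_1,\dot\sigma,w_3)$. The observable functions $\tilde h=(x_1,\ \sigma,\ q\sigma+x_4)$ give $v=(w_1,\ \dot\sigma,\ q\dot\sigma+w_3)$, so $m^*=3$.

Here $\mathcal O^\perp$ is spanned by $\partial/\partial q-\sigma\,\partial/\partial x_4$, and ${}^u\chi=[0,\,0,\,-\dot\sigma]^T$. Theorem 4.1 finds that $w_1$ is identifiable and $w_3$ is not, in agreement with Section 2.5.

# 5 HIV infection

The first application in [1] is the model

$$
\dot T_U=\lambda-\rho T_U-\eta T_UV,\qquad \dot T_I=\eta T_UV-\delta T_I,\qquad \dot V=N\delta T_I-cV.
$$

The outputs are $y_1=V$ and $y_2=T_U+T_I$. The constants $\lambda,\rho,\delta,N,c$ and the function $\eta(t)$ are unknown.

## 5.1 Observability analysis

Take $\tilde h=DV$. Then $v=N\delta(\eta T_UV-\delta T_I)-c\tilde h$, so generically $m=m_w=1$. With $\kappa=(\delta-\rho)/(N\delta)$,

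$$
Dy_2=\lambda-\rho y_2-\kappa(\tilde h+cV).
$$

Hence every member of $\mathcal H$ is a function of $\mathbf v$ and of the seven quantities $V,y_2,\tilde h,\lambda,\rho,\kappa,c$.

The derivatives of $D^2y_2$, $D^3y_2$ and $D^4y_2$ with respect to $v$ are $-\kappa$, $\kappa(\rho-c)$ and $-\rho\kappa(\rho-c)$. They are observable by Theorem 3.1. Generically they determine $\kappa$, $\rho$ and $c$, and then $Dy_2$ determines $\lambda$. So the seven quantities generate $\mathcal O$.

## 5.2 Identifiability analysis

The distribution $\mathcal O^\perp$ is spanned by

$$
\xi=\delta T_I\Big(\frac{\partial}{\partial T_U}-\frac{\partial}{\partial T_I}\Big)+\delta(\delta-\rho)\frac{\partial}{\partial\delta}+N\rho\frac{\partial}{\partial N}.
$$

Formula (4.1) gives

$$
{}^u\chi=\frac{\delta(\delta-\rho)T_I}{T_UV}-\frac{\delta(T_U+T_I)}{T_U}\,\eta .
$$

Thus $\eta$, $\delta$ and $N$ are generically unidentifiable, as found in [1].

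# 6 Conclusion

At generic points of an extension of highest degree, the observable functions are generated by time, finitely many functions of the state, and the $v_i$ with their derivatives. The symmetries of [1] are the directions that keep these generators fixed. This proves the local criterion for canonic and non-canonic models at once, with or without known inputs. The highest degree must be computed with recombination of the unknown inputs allowed.

# Appendix A. Proof of Theorem 3.1

We work in adapted coordinates.

**Step 1: the variables $\mathbf w_>$ do not occur.** We claim that

$$
\text{no member of }\mathcal H\text{ depends on }\mathbf w_>\text{ on }U.\tag{A.1}
$$

Suppose that $\phi\in\mathcal H$ does. Let $a$ be the highest order for which some $\partial\phi/\partial w_l^{(a)}$, $l>m$, is not identically zero. Let $b\ge0$ bound the order of $\phi$ in $\mathbf v$.

Consider the extension whose state consists of $x$, the $v_i^{(k)}$ with $k\le b$, and the $w_l^{(k)}$ with $l>m$ and $k\le a$. Its unknown input vector fields are $\partial/\partial v_i^{(b)}$ and $\partial/\partial w_l^{(a)}$. The functions $v_1^{(b)},\dots,v_m^{(b)},\phi$ are observable functions of its state and of time. Their reconstructability matrix is

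$$
\begin{bmatrix}I_m&0\\ *&\big(\partial\phi/\partial w_l^{(a)}\big)_{l>m}\end{bmatrix}.
$$

It has rank $m+1$ somewhere in $U$, which contradicts $m=m^*$.

**Step 2: differentiation with respect to $\mathbf v$ preserves observability.** Fix a point $z$ near which the rank of $\{\partial_x\phi:\phi\in\mathcal H\}$ is constant. Choose $\phi_1,\dots,\phi_r\in\mathcal H$ whose $x$-gradients form a basis at $z$. By (A.1) and (R), at every point near $z$,

$$
\text{the observable functions are exactly the functions of }t,\ \phi_1,\dots,\phi_r,\ \mathbf v.\tag{A.2}
$$

Consider the derivations that map the set of functions observable at $z$ into itself. They are closed under commutators, and $D$ is one of them by the chain rule. By (A.2), so is $\partial/\partial v_i^{(k)}$ for all large $k$, since it then annihilates $\phi_1,\dots,\phi_r$. The form (2.2) of $D$ gives

$$
\Big[\frac{\partial}{\partial v_i^{(k+1)}},\,D\Big]=\frac{\partial}{\partial v_i^{(k)}},\qquad k\ge0.
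$$

By descending induction on $k$, every $\partial/\partial v_i^{(k)}$ preserves observability.

**Step 3: freezing $\mathbf v$.** Let $\bar{\mathbf v}$ be the value of $\mathbf v$ at $z$, and put $\theta_i(t,x)=\phi_i(t,x,\bar{\mathbf v})$. Since $\phi_i$ is a polynomial in $\mathbf v$, Taylor's formula is a finite sum:

$$
\theta_i(t,x)=\sum_\alpha\frac{(\bar{\mathbf v}-\mathbf v)^\alpha}{\alpha!}\,\partial_{\mathbf v}^\alpha\phi_i(t,x,\mathbf v).
$$

By Step 2, $\theta_i$ is observable. So, by (A.2), $\theta=\Theta(t,\phi,\mathbf v)$ for a smooth map $\Theta$.

At $z$ we have $\partial_x\theta=\partial_x\phi$, and this matrix has rank $r$. Hence $\partial\Theta/\partial\phi$ is the identity there. By the inverse function theorem, $\phi$ is a function of $t,\theta,\mathbf v$ near $z$. We may therefore replace $\phi$ by $\theta$ in (A.2). ∎

# Appendix B. Proof of Theorem 4.1

By Theorem 3.1, every observable function has the form $\Phi(t,\theta,\mathbf v)$.

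If it depends only on $(t,x)$, freezing $\mathbf v$ shows that it is a function of $t$ and $\theta$. Hence $\mathcal O=\operatorname{span}\{\partial_x\theta_i\}$.

If it depends only on $(t,x,w)$, freezing the $v_i^{(k)}$ with $k\ge1$ shows that it is a function of $t,\theta,v_1,\dots,v_m$.

Therefore $(\xi,\chi)$ is a symmetry exactly when it annihilates $\theta$ and $v_1,\dots,v_m$. By (2.4), this means

$$
\xi\in\mathcal O^\perp,\qquad \xi_i^0+\sum_{j=1}^m\xi_i^jw_j+\sum_{j=1}^m\mu_i^j\chi_j=0\quad(i=1,\dots,m).\tag{B.1}
$$

Multiplying by $\nu$ gives $\chi_k={}^u\chi_k$ for $k\le m$, while $\chi_{m+1},\dots,\chi_{m_w}$ are free. This proves parts 1 and 2.

A function $\varphi(t,x,w)$ is annihilated by all the solutions of (B.1) exactly when its gradient in $(x,w)$ lies in the span of the independent gradients of $\theta,v_1,\dots,v_m$. Apply (R) with $(x,w)$ in place of $x$. The condition holds near the point exactly when $\varphi$ is a function of $t,\theta,v_1,\dots,v_m$, that is, when $\varphi$ is observable. This proves part 3. ∎

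# Appendix C. Proof of Theorem 3.2

**Lemma C.1.** *For an adapted extension, (A.1) implies $m=m^*$.*

*Proof.* Clearly $m\le m^*$. Suppose that, in some extension, observable functions $\lambda_1,\dots,\lambda_{m+1}$ have a reconstructability matrix of rank $m+1$ at a point of $U$. A recombination makes the $D\lambda_i$ unknown inputs. Hence the $(m+1)e$ functions $D^k\lambda_i$, $1\le k\le e$, have independent differentials.

These functions are observable. By (A.1), they depend only on $t$, $x$ and the $v_i^{(k)}$ with $k\le b+e$, where $b$ bounds the order of the $\lambda_i$ in $\mathbf v$. Thus
$$(m+1)e\le1+n+m(b+e+1),$$
which fails for large $e$. ∎

**Lemma C.2.** *Let $f$ be one of the $f^k$, let $\lambda$ be a smooth function on $U$, and put $a_i=fD^i\lambda$. Near a generic point, every $a_i$ is a function of $a_0,\dots,a_{2n-1}$ and their iterated $D$-derivatives.*

*Proof.* Set $\psi_0=f$, $\psi_{j+1}=[\psi_j,D]$ and $H_{ij}=\psi_jD^i\lambda$ for $i,j\ge0$. In the original coordinates of $\Sigma$, induction shows that each $\psi_j$ annihilates $t$ and all the $w^{(k)}$. It thus has at most $n$ nonzero components, so the infinite matrix $H$ has rank at most $n$. Moreover,

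$$
H_{i,j+1}=H_{i+1,j}-DH_{ij},\qquad\text{and hence}\qquad H_{ij}=\sum_{e=0}^j(-1)^e\binom je D^ea_{i+j-e}.\tag{C.1}
$$

Work near a point where the ranks of the first $k$ rows and of the first $k$ columns are constant for all $k\le n+1$. Let row $d\le n$ be the first row that is a combination of the preceding ones. The coefficients are smooth, by Cramer's rule. Applying $D$ to this relation and using (C.1) shows, inductively, that every later row is also a combination of rows $0,\dots,d-1$.

The same argument applies to the columns. So $H$ has rank $d$, its first $d$ rows and its first $d$ columns are bases, and its leading $d\times d$ block $M$ is invertible. Consequently,

$$
H_{id}=[H_{i0},\dots,H_{i,d-1}]\;M^{-1}\,[H_{0d},\dots,H_{d-1,d}]^T,
$$

where the right side is zero if $d=0$. For $i\ge d$, every entry of $H$ on the right has index sum less than $i+d$. By (C.1), $a_{i+d}$ is then a function of the earlier $a$'s and their $D$-derivatives. Since $2d\le2n$, induction concludes the proof. ∎

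*Proof of the theorem.* Consider the ranks of $\{\partial_x\phi:\phi\in\mathcal H_s\}$, in adapted coordinates, for $\ell+2n\le s\le K$. Near a generic point they are constant. They form a nondecreasing list of $n+2$ integers in $[0,n]$, so the ranks for some $s$ and $s+1$ agree.

Let $\mathcal B$ be the set of functions of $t$, $\mathcal H_s$ and $\mathbf v$. By (R), $\mathcal B$ contains $\mathcal H_{s+1}$. It is therefore closed under $D$.

The set $\mathcal B$ also contains $f^kD^i\tilde h_j$ for $i<2n$, because these functions lie in $\mathcal H_{\ell+2n}$. By Lemma C.2, it contains them for all $i$. Thus $f^k$ maps $t$, $\mathcal H_s$ and $\mathbf v$ into $\mathcal B$, and $\mathcal B$ is closed under each $f^k$.

It follows that $\mathcal H\subseteq\mathcal B$, which is the second assertion. In particular, (A.1) holds generically, and by continuity on all of $U$. Lemma C.1 gives $m=m^*$. ∎

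# Appendix D. Proof of Theorem 4.2

*Part 1.* Suppose that an observable function $\varphi(t,x,w)$ has $\partial\varphi/\partial w_l\ne0$ at a point of $U$, for some $l>m$. In the plain extension with state $(x,w)$, the functions $v_1,\dots,v_m,\varphi$ then have a reconstructability matrix of rank $m+1$. This contradicts $m=m^{\rm pl}$.

*Part 2.* If $m^{\rm pl}=m^*$, the statement follows from Theorem 4.1.

Conversely, assume the statement. Let $\mathcal E_k$ be the plain extension with state $(x,w,\dots,w^{(k-1)})$, where $\mathcal E_0=\mathcal E$. Let $\mathcal O_k$ be its observability codistribution. The functions $D^k\tilde h_i$ make $\mathcal E_k$ adapted, with the same $m$ and the same $\mu$.

The symmetries of $\mathcal E_k$ form the annihilator of $\mathcal O_{k+1}$. By part 1 and the assumed statement, they generically include all the solutions of (B.1) for $\mathcal E_k$. Hence, generically and with gradients taken at fixed $t$,

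$$
\mathcal O_{k+1}\subseteq\mathcal O_k+\operatorname{span}\{\nabla v_1^{(k)},\dots,\nabla v_m^{(k)}\}.
$$

By induction, the gradient of each member of $\mathcal H$ is generically a combination of the gradients of $x$ and $\mathbf v$. By continuity, (A.1) holds on $U$. Lemma C.1 gives $m^{\rm pl}=m=m^*$. ∎
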